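# What TopK Pays For: Dimension-Free and Universally Optimal Downlink Compression in Non-smooth Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sokolov and Richtárik (2024) analyze EF21-P, a method that compresses server-to-worker messages, on non-smooth convex problems. With the Top$K$ compressor, their round complexity exceeds that of the subgradient method by the factor $d/K$, which cancels the saving in communication. Their Polyak stepsize is shrunk by the same factor. We ask whether a stepsize can instead find the true price of compression for the function at hand.

We give a closed-form stepsize that does so and contains no compression parameter. With it, EF21-P with Top$K$ is minimax optimal among sparse-downlink methods in high dimension, up to an absolute constant, simultaneously for the Lipschitz class of every symmetric norm. In particular, $d$ is replaced by the numerical sparsity of the subgradients. With a constant stepsize, the method attains the exact minimax regret $LR\sqrt{2T-H_T}$ on a natural class of subgradients, where $H_T$ is the harmonic number. Finally, when Top$K$ is used on both links, the two compression ratios add rather than multiply. For Top$K$ and unconstrained problems, this answers a question of Islamov, As and Fatkhullin (2025).

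## 1 Introduction

A server and $n$ workers want to solve

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),$$

where worker $i$ holds the convex, possibly non-smooth function $f_i$. Except in Section 5, the uplink is free and we count only what the server sends.

**An Apparent Barrier.** In EF21-P (Gruntkowska et al., 2023), the workers evaluate subgradients at a copy of the model, which the server corrects in $K$ coordinates per round. Sokolov and Richtárik (2024) show that $\mathcal O(dL_2^2R^2/(K\varepsilon^2))$ rounds suffice for accuracy $\varepsilon$. Here $L_2$ is the Euclidean Lipschitz constant and $R$ bounds the distance to a solution. The total number of coordinates sent is the same as without compression, and they regard this as a fundamental limitation.

**The Stepsize Inherits the Barrier.** Their Polyak stepsize is the classical one divided by a constant of order $d/K$. This constant describes Top$K$ on a vector whose $d$ entries have equal magnitude. It is charged even if the method never meets such a vector.

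**The Question.** *Is there a Polyak stepsize for EF21-P that knows nothing about the compressor, yet gets as much from $K$ coordinates per round as any method could?* We show that there is, and we determine the resulting rate.

### 1.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $[a]_+=\max\{a,0\}$ and $H_T=\sum_{m=1}^T1/m$. The operator $\mathrm{Top}_K$ keeps $K$ entries of largest magnitude and sets the others to zero. All methods start at the origin. The subgradient returned by worker $i$ is $\partial f_i(x)$, and $\partial f=\frac1n\sum_i\partial f_i$.

**Assumption 1.** Each $f_i$ is convex, and $f$ has a minimizer $x^*$ with $\|x^*\|\le R$. We write $f^*=f(x^*)$.

**Assumption 2.** The compressor $\mathcal C$ is contractive: $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2$ for some $\alpha\in(0,1]$ and all $v$. Each call uses fresh randomness, if any.

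Top$K$ has $\alpha=K/d$. We put $L_2=\sup_x\|\partial f(x)\|$ and $L_1=\sup_x\|\partial f(x)\|_1$. The *numerical sparsity* $L_1^2/L_2^2$ lies between $1$ and $d$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

### 1.2 Related work

**Error Feedback for Non-smooth Problems.** The guarantees of Karimireddy et al. (2019), Sokolov and Richtárik (2024) and Islamov et al. (2025) depend on the compressor only through $\alpha$. The last paper proves a matching lower bound for a worst-case contractive compressor on the uplink. Such a bound does not determine how Top$K$ behaves on a given class of functions.

**Beyond the Contraction Constant.** For smooth problems, Nutini et al. (2015) analyze greedy coordinate selection in the $\ell_1$ geometry, Sahu et al. (2021) replace Top$K$ by a fixed threshold, and Richtárik et al. (2023) exploit rare features. Moayedikia (2026) obtains dimension-free bounds on the error buffer of a modified method that compresses momentum.

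**Unbiased Sparsification.** The closest rates come from importance sampling (Wangni et al., 2018; Wang et al., 2018). It estimates $g$ using $K$ coordinates on average, with second moment at most $\|g\|^2+\|g\|_1^2/K$. For exact subgradients, it therefore matches the order of our Corollary 1 in expectation.

However, any unbiased $K$-sparse estimate of $g$ has second moment at least $\|g\|_1^2/K$, by Jensen's inequality and Cauchy–Schwarz. Dense noise or a long tail of small entries thus brings the dimension back. We show that Top$K$ with error feedback avoids both costs.

**Borrowed Ideas.** Our stepsize projects onto an intermediate level of a linearization, as in relaxed Polyak steps (Polyak, 1969) and level methods (Lemaréchal et al., 1995). Comparing the energy removed by a greedy step with a dual norm is standard in greedy approximation (DeVore and Temlyakov, 1996). The adversary in Theorem 3 is the harmonic strategy known from cup games (see Dietz and Sleator, 1987). The first hard instance in Theorem 2 is classical (Nemirovski and Yudin, 1983; Braun et al., 2017).

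*Table 1. Rounds to reach accuracy $\varepsilon$, in units of $R^2/\varepsilon^2$ and up to constants. Here $\sigma^2$ is the subgradient noise variance, $K'$ is the uplink sparsity, and $G$ bounds every $\|\partial f_i\|$.*

| Method | Analysis | Rounds |
|---|---|---|
| EF21-P with Top$K$, $\sigma=0$ | Sokolov and Richtárik (2024) | $dL_2^2/K$ |
| Unbiased sparsification | via Wangni et al. (2018) | $L_2^2+(L_1^2+d\sigma^2)/K$ |
| EF21-P with Top$K$ | **Corollary 1** | $L_2^2+L_1^2/K+\sigma^2$ |
| Top$K$ on both links, $\sigma=0$ | Islamov et al. (2025) | $G^2(d/K)(d/K')$ |
| Top$K$ on both links, $\sigma=0$ | **Theorem 4** | $G^2(d/K+d/K')$ |

## 2 Contributions

- **A norm for every compressor.** The rate of EF21-P is governed by the size of the subgradients in a norm determined by the compressor. This holds for constant, Polyak-type and decreasing stepsizes (Theorem 1).
- **One stepsize that is optimal for all symmetric norms.** It needs only $f^*$, or only the target accuracy. The matching lower bound allows randomization, unlimited server computation and a dense output (Theorem 2).
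- **An exact minimax value.** On a natural class of subgradients, no method with $K$-sparse updates has smaller worst-case regret than EF21-P with Top$K$, even by a lower-order term (Theorem 3).
- **Additive bidirectional compression.** With Top$K$ on both links the ratios add (Theorem 4). For general contractive compressors they can multiply (Proposition 1).

## 3 EF21-P and the Norm of a Compressor

> **Algorithm 1 (EF21-P).** Set $x^0=w^0=0$. For $t=0,\dots,T-1$:
> 1. The workers send $\partial f_i(w^t)$, and the server forms $g^t=\partial f(w^t)$.
> 2. The server sets $x^{t+1}=x^t-\gamma_tg^t$.
> 3. The server broadcasts $\Delta^t=\mathcal C(x^{t+1}-w^t)$, and everyone sets $w^{t+1}=w^t+\Delta^t$.

Write $\delta_t=f(w^t)-f^*$. Given a level $\ell_t\ge0$, define the **halfway stepsize**

$$\gamma_t=\frac{\big[\ell_t/2+\langle g^t,\,x^t-w^t\rangle\big]_+}{\|g^t\|^2},\tag{1}$$

with $\gamma_t=0$ if $g^t=0$. For $\ell_t=\delta_t$, this projects $x^t$ onto the half-space where the linearization of $f$ at $w^t$ is at most $\frac12(f(w^t)+f^*)$. In that case each worker also sends the scalar $f_i(w^t)$.

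The following quantities appear only in the analysis.

**Definition 1.** The *gain* and the *norm* of a compressor $\mathcal C$ are

$$D(v)=\|v\|^2-\mathbb E\|v-\mathcal C(v)\|^2,\qquad \|g\|_{\mathcal C}=\sup_{v\ne0}\frac{|\langle g,v\rangle|}{\sqrt{D(v)}}.$$

Since $\alpha\|v\|^2\le D(v)\le\|v\|^2$, we have $\|g\|\le\|g\|_{\mathcal C}\le\|g\|/\sqrt\alpha$. For Top$K$, this norm is the $K$-support norm of Argyriou et al. (2012).

**Lemma 1.** For Top$K$, $\|g\|_{\mathcal C}^2\le\|g\|^2+\|g\|_1^2/K$. For the best rank-$K$ approximation of matrices, the same holds with the Frobenius and nuclear norms.

In contrast, keeping $K$ uniformly random coordinates has the same $\alpha$ as Top$K$, but gives $\|g\|_{\mathcal C}^2=d\|g\|^2/K$ for every $g$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose $\|\partial f(x)\|_{\mathcal C}\le\Lambda$ for all $x$. In parts 1 and 3, step 2 may use $g^t+\xi^t$ in place of $g^t$, where, given the past, $\mathbb E\xi^t=0$ and $\mathbb E\|\xi^t\|^2\le\sigma^2$. Put $B=4\Lambda^2+2\sigma^2$. Let $\bar w^T$ and $\hat w^T$ be the uniform and the $\gamma_t$-weighted averages of $w^0,\dots,w^{T-1}$.

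**1. (Constant stepsize).** If $\gamma_t=\gamma>0$, then

$$\mathbb E f(\bar w^T)-f^*\le\frac{R^2}{2\gamma T}+\frac{B\gamma}2.$$

For $\gamma=R/\sqrt{BT}$, the right side equals $R\sqrt{B/T}$.

**2. (Halfway Polyak stepsize).** If $\gamma_t$ is given by (1) with $\ell_t=\delta_t$, then, with $0/0=0$,

$$\mathbb E\sum_{t<T}\frac{\delta_t^2}{\|g^t\|_{\mathcal C}^2}\le4R^2\qquad\text{and}\qquad\mathbb E f(\bar w^T)-f^*\le\frac{2\Lambda R}{\sqrt T}.$$

**3. (Decreasing stepsize).** If $\gamma_t=\gamma_0/\sqrt{t+1}$, then

$$\mathbb E f(\hat w^T)-f^*\le\frac{R^2+B\gamma_0^2H_T}{2\gamma_0\sqrt T}.$$

Sokolov and Richtárik (2024) obtain $(1+\sqrt{1-\alpha})L_2R/\sqrt{\alpha T}$. We can always take $\Lambda\le L_2/\sqrt\alpha$, so part 2 recovers their rate, with the same leading constant as $\alpha\to0$, without knowing $\alpha$. For Top$K$ it can be smaller by a factor of order $\sqrt{d/K}$.

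**Corollary 1.** With Top$K$ and the stepsize of part 1, or that of part 2 when $\sigma=0$, EF21-P reaches expected accuracy $\varepsilon\le L_2R$ in

$$T=\mathcal O\left(\frac{R^2}{\varepsilon^2}\Big(L_2^2+\frac{L_1^2}K+\sigma^2\Big)\right)$$

rounds. For $\sigma=0$ and $K=\lceil L_1^2/L_2^2\rceil$, it uses $\mathcal O(L_2^2R^2/\varepsilon^2)$ rounds and sends $\mathcal O(L_1^2R^2/\varepsilon^2)$ coordinates in total.

Compression down to the numerical sparsity thus costs only a constant factor in rounds. The subgradients need not have any zero entries, and the noise may be dense. For example, hinge-loss problems with $\ell_1$-normalized features have $L_1\le1$ in every dimension.

## 4 Optimality of TopK

### 4.1 Every symmetric norm at once

For a norm $N$, let $\mathcal F(N,R)$ consist of the convex functions that satisfy $|f(x)-f(y)|\le N(x-y)$ and have a minimizer of Euclidean norm at most $R$. Define

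$$\rho_{K,T}(N)=\max\Big\{N(v):\ \|v\|\le1,\ \|\mathrm{Top}_K(v)\|\le T^{-1/2}\Big\}.$$

A *sparse-downlink method* makes $T$ adaptive, possibly randomized queries, each with at most $KT$ non-zero coordinates. It receives a value and a subgradient at each query, and may then output any $\hat x\in\mathbb R^d$. This includes every method that changes the workers' model in at most $K$ coordinates per round.

**Theorem 2.** Let $N$ be a symmetric norm and $\rho=\rho_{K,T}(N)$.

**1. (Upper bound).** Run EF21-P with Top$K$ and stepsize (1) on $f\in\mathcal F(N,R)$.

- If $\ell_t=\delta_t$, then $\min_{t<T}\delta_t\le2R\rho$ for every $T$.
- If $\ell_t=\varepsilon$, then $\min_{t<T}\delta_t<\varepsilon$ for every $T$ with $2R\rho<\varepsilon$.

**2. (Lower bound).** Let $d\ge(2T+1)K$. For every sparse-downlink method, there are $f\in\mathcal F(N,R)$ and a choice of subgradients such that

$$\mathbb Ef(\hat x)-f^*\ge R\rho/32.$$

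The stepsize in part 1 does not use $N$, $R$, $T$, $K$ or $d$. Its second form does not use $f^*$ either.

For example, if $N=\|\cdot\|_p$ with $2\le p\le\infty$ and $d\ge(2T+1)K$, the minimax error is

$$\Theta\Big(R\big(T^{-1/2}+(KT)^{1/p-1/2}\big)\Big).\tag{2}$$

Top$K$ therefore converges at a dimension-free rate for every $p>2$. The Euclidean class is the only one in this range for which it cannot. Theorem 2 also shows that Corollary 1 with $\sigma=0$ is optimal in high dimension. Both examples are computed in Appendix C.2.

### 4.2 The exact minimax regret

Now let each $g^t$ be chosen by an adversary who has seen $w^t$, from the set

$$\mathcal G=\big\{g:\ \|g\|_1\le L\sqrt K,\ \|g\|_\infty\le L/\sqrt K\big\}.$$

For $K=1$ this is the $\ell_1$ ball. Define

$$\mathrm{Reg}_T=\max_{\|z\|\le R}\sum_{t<T}\langle g^t,w^t-z\rangle.$$

When $g^t=\partial f(w^t)$, convexity gives $f(\bar w^T)-f^*\le\mathrm{Reg}_T/T$.

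**Theorem 3.** EF21-P with Top$K$ and $\gamma=R/(L\sqrt{2T-H_T})$ guarantees

$$\mathrm{Reg}_T\le LR\sqrt{2T-H_T}.$$

Conversely, let $d\ge KT$. Against any method with $w^0=0$ and $K$-sparse increments $w^{t+1}-w^t$, the adversary can force $\mathrm{Reg}_T=LR\sqrt{2T-H_T}$.

The uncompressed subgradient method guarantees $LR\sqrt T$ on this class. The loss relative to that guarantee is below $\sqrt2$, however large $d/K$ is.

## 5 TopK on Both Links

Suppose the workers also compress. Worker $i$ keeps a buffer with $e_i^0=0$, and steps 1 and 2 of Algorithm 1 become

$$\begin{aligned}\Delta_i^t&=\mathrm{Top}_{K'}\big(e_i^t-\gamma\,\partial f_i(w^t)\big),\\ e_i^{t+1}&=e_i^t-\gamma\,\partial f_i(w^t)-\Delta_i^t,\\ x^{t+1}&=x^t+\tfrac1n\textstyle\sum_i\Delta_i^t.\end{aligned}\tag{3}$$

Step 3 uses $\mathrm{Top}_K$. This is the DoubleSqueeze scheme (Tang et al., 2019), and it is Safe-EF without the functional constraint. Islamov et al. (2025) prove the rate $\mathcal O(GR\sqrt{d^2/(KK'T)})$ for it. They ask whether the product of the compression ratios can be improved, and suggest extra communication rounds as a possible route. For Top$K$, the unmodified method already achieves the sum.

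**Theorem 4.** Let Assumption 1 hold, and put $\bar L_1=\frac1n\sum_i\sup_x\|\partial f_i(x)\|_1$. Method (3) satisfies

$$f(\bar w^T)-f^*\le\frac1T\sum_{t<T}\delta_t\le\frac{R^2}{2\gamma T}+\frac\gamma2\left(L_2^2+2L_1\bar L_1\Big(\frac1K+\frac1{K'}\Big)\right).$$

If all $\|\partial f_i\|\le G$, a suitable $\gamma$ gives the bound $GR\sqrt{(1+2d/K+2d/K')/T}$.

Contractivity alone cannot give such a bound on $\frac1T\sum_t\delta_t$.

**Proposition 1.** For any $\alpha,\alpha'\in(0,1)$, there are contractive downlink and uplink compressors with these parameters for which the following holds. On $f(x)=|x|$ with $n=d=1$ and $\partial f(0)=1$, method (3) run with them satisfies

$$\liminf_{t\to\infty}\delta_t\ge\frac{\gamma\sqrt{1-\alpha}}{\alpha\alpha'}.$$

## 6 Conclusion and Future Directions

The cost of Top$K$ in EF21-P is set by the shape of the subgradients, and stepsize (1) adapts to that shape automatically. When the subgradients are spread evenly over all coordinates, our bounds reduce to the known ones.

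Two questions remain. The lower bound in Theorem 2 requires $d\ge(2T+1)K$, and we claim no optimality for longer runs. The exact constant in Theorem 3 concerns regret, and the best constant for a fixed function may be smaller. We have not tested the new stepsize experimentally.

# APPENDIX

## A Basic Facts and Inequalities

**Monotonicity.** If $N$ is symmetric and the sorted magnitudes of $x$ are entrywise at most those of $y$, then $N(x)\le N(y)$. Indeed, $x$ is then a convex combination of signed permutations of $y$.

**Sums of largest entries.** Let $F_k(v)$ be the sum of the $k$ largest magnitudes in $v$, with $F_0=0$ and $F_k=\|\cdot\|_1$ for $k>d$. It satisfies the triangle inequality, and $F_k(v)\le\sqrt k\|v\|$.

**A threshold decomposition.** Let $\tau$ be the $K$-th largest magnitude in $v$, and put $y_j=[|v_j|-\tau]_+$. Then $|v_j|\le\tau+y_j$. Equality holds on the $K$ selected coordinates, and $y$ vanishes elsewhere. Hence

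$$|\langle g,v\rangle|\le\tau\|g\|_1+\sum_j|g_j|y_j,\tag{4}$$

$$K\tau+\|y\|_1=F_K(v),\qquad K\tau^2+\|y\|^2\le\|\mathrm{Top}_K(v)\|^2.\tag{5}$$

**Proof of Lemma 1.** For Top$K$, $D(v)=\|\mathrm{Top}_K(v)\|^2$. By (4), Cauchy–Schwarz and (5),

$$|\langle g,v\rangle|\le\frac{\|g\|_1}{\sqrt K}\sqrt K\,\tau+\|g\|\|y\|\le\sqrt{\|g\|_1^2/K+\|g\|^2}\,\sqrt{D(v)}.$$

For matrices, $D(v)$ is the sum of the $K$ largest squared singular values. Von Neumann's trace inequality bounds $|\langle g,v\rangle|$ by the inner product of the two sorted vectors of singular values, and the vector case applies. ∎

## B Missing Proofs for Section 3

Put

$$e^t=x^t-w^t,\qquad u^t=x^{t+1}-x^t,\qquad v^t=e^t+u^t,$$

so that $e^{t+1}=v^t-\mathcal C(v^t)$. Define the Lyapunov function and its value just before compression:

$$V^t=\|x^t-x^*\|^2+\|e^t\|^2,\qquad U^t=\|x^{t+1}-x^*\|^2+\|v^t\|^2.$$

Note that $V^0\le R^2$. We write $\mathbb E_t$ for expectation given the state at the start of round $t$.

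**Lemma 2 (Key identities).** For every $z\in\mathbb R^d$,

$$\|x^{t+1}-z\|^2=\|x^t-z\|^2+2\langle u^t,w^t-z\rangle+\|v^t\|^2-\|e^t\|^2.\tag{6}$$

Moreover,

$$U^t=V^t+2\langle u^t,w^t-x^*\rangle+4\langle u^t,e^t\rangle+2\|u^t\|^2,\tag{7}$$

$$\mathbb E_tV^{t+1}=\mathbb E_t\big[U^t-D(v^t)\big].\tag{8}$$

*Proof.* We have $\|v^t\|^2-\|e^t\|^2=2\langle u^t,e^t\rangle+\|u^t\|^2$. Expanding $\|x^t-z+u^t\|^2$ with $x^t-z=(w^t-z)+e^t$ gives (6). Taking $z=x^*$ and adding $\|v^t\|^2$ gives (7). Identity (8) is the definition of $D$. ∎

**Lemma 3 (Descent lemma).**

1. If $\gamma_t>0$ is deterministic and $u^t=-\gamma_t(g^t+\xi^t)$, then
$$\mathbb E_tV^{t+1}\le V^t-2\gamma_t\delta_t+\gamma_t^2\big(4\|g^t\|_{\mathcal C}^2+2\sigma^2\big).$$
2. If $u^t=-\gamma_tg^t$ with $\gamma_t$ from (1) and $0\le\ell_t\le\delta_t$, then
$$U^t\le V^t\qquad\text{and}\qquad\ell_t\le-2\langle g^t,v^t\rangle.$$

*Proof.* We drop the index $t$. Convexity gives $\langle g,w-x^*\rangle\ge\delta$.

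**1.** Since $\mathbb E_tv=e-\gamma g$,

$$\mathbb E_t\langle u,e\rangle=-\gamma\langle g,e\rangle=-\gamma\,\mathbb E_t\langle g,v\rangle-\gamma^2\|g\|^2.$$

Also $\mathbb E_t\|u\|^2\le\gamma^2(\|g\|^2+\sigma^2)$. Substitute both into (7) and (8), and drop the resulting term $-2\gamma^2\|g\|^2$:

$$\mathbb E_tV^{t+1}\le V-2\gamma\delta+2\gamma^2\sigma^2+\mathbb E_t\big[-4\gamma\langle g,v\rangle-D(v)\big].$$

The bracket is at most $4\gamma\|g\|_{\mathcal C}\sqrt{D(v)}-D(v)\le4\gamma^2\|g\|_{\mathcal C}^2$.

**2.** If $g=0$, then $\delta=\ell=0$ and both claims hold. Otherwise let $q=\ell/2+\langle g,e\rangle$, so that $\gamma\|g\|^2=[q]_+$. By (7) and $\delta\ge\ell$,

$$U\le V-4\gamma q+2\gamma^2\|g\|^2=V-2\gamma^2\|g\|^2\le V.$$

Finally, $\ell/2+\langle g,v\rangle=q-[q]_+\le0$. ∎

### B.1 Proof of Theorem 1

**Parts 1 and 3.** Summing Lemma 3(1) and using $V^T\ge0$ gives

$$2\sum_{t<T}\gamma_t\,\mathbb E\delta_t\le R^2+B\sum_{t<T}\gamma_t^2.$$

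Divide by $2\sum_t\gamma_t$ and apply Jensen's inequality. For part 3, use $\sum_t\gamma_t\ge\gamma_0\sqrt T$ and $\sum_t\gamma_t^2=\gamma_0^2H_T$.

**Part 2.** Lemma 3(2) and (8) give $\mathbb E\sum_{t<T}D(v^t)\le R^2$. The same lemma gives $\delta_t\le2\|g^t\|_{\mathcal C}\sqrt{D(v^t)}$, which proves the first claim. Hence $\mathbb E\sum_t\delta_t^2\le4\Lambda^2R^2$, and

$$\mathbb Ef(\bar w^T)-f^*\le\frac1T\sum_{t<T}\mathbb E\delta_t\le\Big(\frac1T\sum_{t<T}\mathbb E\delta_t^2\Big)^{1/2}\le\frac{2\Lambda R}{\sqrt T}.\qquad∎$$

### B.2 Proof of Corollary 1

By Lemma 1, we may take $\Lambda^2=L_2^2+L_1^2/K$. For $K=\lceil L_1^2/L_2^2\rceil$, we have $\Lambda^2\le2L_2^2$ and $K\le2L_1^2/L_2^2$. The server sends $KT$ coordinates. ∎

## C Missing Proofs for Section 4

### C.1 Proof of Theorem 2

**Upper bound.** Every subgradient of $f\in\mathcal F(N,R)$ satisfies $|\langle g,v\rangle|\le N(v)$. Suppose that $\ell_t\le\delta_t$ for all $t<T$. Top$K$ is deterministic, so Lemma 3(2) and (8) give

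$$\|v^t\|^2\le U^t\le R^2,\qquad\sum_{t<T}\|\mathrm{Top}_K(v^t)\|^2\le R^2.$$

Thus, for some $t<T$, the vector $v^t/R$ is feasible in the definition of $\rho$. For this $t$,

$$\ell_t\le-2\langle g^t,v^t\rangle\le2N(v^t)\le2R\rho.$$

With $\ell_t=\delta_t$, this is the first claim. With $\ell_t=\varepsilon$, it shows that $\min_{t<T}\delta_t\ge\varepsilon$ implies $\varepsilon\le2R\rho$, which is the second.

**Lower bound.** All workers hold the same function. Let $v$ attain $\rho$, with $v_1\ge\dots\ge v_d\ge0$. Put $s=KT$ and

$$h=(v_1,\dots,v_K,0,\dots,0),\qquad A=N(h),\qquad M=N(v_{K+1},\dots,v_{K+d-s},0,\dots,0).$$

The remaining $s-K$ entries of $v$ are no larger than the $d-s$ entries that define $M$, and there are fewer of them. By monotonicity and the triangle inequality,

$$\rho\le A+2M.\tag{9}$$

We construct one hard family for $A$ and one for $M$.

*Step 1: expected error at least $RA/(2\sqrt3)$.* By duality, there is a vector $a$ with $\langle a,h\rangle=A$ and $|\langle a,x\rangle|\le N(x)$ for all $x$. By monotonicity, both properties survive when we set the entries of $a$ beyond the first $K$ to zero. Since $\|h\|\le T^{-1/2}$, we have $\|a\|\ge A\sqrt T$.

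Let $m=2T+1$, and let $a_1,\dots,a_m$ be copies of $a$ on disjoint blocks of $K$ coordinates. Put $c=R\|a\|/\sqrt m\ge RA/\sqrt3$. For uniformly random $\zeta\in\{\pm1\}^m$, define

$$f_\zeta(x)=\max\Big\{0,\ \max_j\big(c-\zeta_j\langle a_j,x\rangle\big)\Big\}.$$

This function vanishes at $c\sum_j\zeta_ja_j/\|a\|^2$, a point of norm $R$. Hence $f_\zeta\in\mathcal F(N,R)$ and $f_\zeta^*=0$.

At a point $x$, the oracle reads the signs $\zeta_j$ in order of decreasing $|\langle a_j,x\rangle|$, breaking ties by index. It stops at the first *mismatch*, meaning $\zeta_j\ne\operatorname{sign}\langle a_j,x\rangle$, where $\operatorname{sign}0=1$. If it stops at $j$, then

$$f_\zeta(x)=c+|\langle a_j,x\rangle|\ge c,$$

and it returns the subgradient $-\zeta_ja_j$. Otherwise it has read all the signs and returns any subgradient. In both cases, the answer depends only on signs that have been read.

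Apply this scan to the $T$ queries and then to $\hat x$. Afterwards, read any remaining signs and compare them with $+1$. Given the past, each first reading of a sign is a mismatch with probability $1/2$. The number $Y$ of mismatches at first readings is therefore $\mathrm{Binomial}(2T+1,1/2)$.

If $f_\zeta(\hat x)<c$, the scan of $\hat x$ reads all signs without a mismatch. Each of the $T$ earlier scans contains at most one mismatch, so $Y\le T$. This event has probability $1/2$. Hence $\mathbb Ef_\zeta(\hat x)\ge c/2$, and some fixed $\zeta$ gives at least this error.

*Step 2: expected error at least $RM/(10\sqrt2)$.* Assume $M>0$, and set

$$z=\frac{4R}{5\sqrt2}\big(\underbrace{s^{-1/2},\dots,s^{-1/2}}_{s},v_{K+1},\dots,v_{K+d-s}\big),\qquad b=\frac{RM}{5\sqrt2}.$$

Then $\|z\|\le4R/5$. The entries of $z$ are non-increasing, because $v_{K+1}\le\|h\|/\sqrt K\le s^{-1/2}$. If $x$ has at most $s$ non-zero entries, then $z-x$ agrees with $z$ in at least $d-s$ coordinates. By monotonicity,

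$$N(x-z)\ge4b.\tag{10}$$

Taking $x=0$ shows that $\theta:=b/N(z)\le1/4$. Define

$$f_\pm(x)=\max\Big\{N(x-z)-b,\ \tfrac12N\big(x-(1\pm\theta)z\big)\Big\}.$$

These functions are non-negative and vanish at $(1\pm\theta)z$, which has norm at most $R$. So both lie in $\mathcal F(N,R)$.

At any query $x$, put $r=N(x-z)$. By (10), $r-b>(r+b)/2$. By the triangle inequality, the second term in the maximum is at most $(r+b)/2$. Both functions therefore equal $N(\cdot-z)-b$ near every possible query, and the oracle can answer identically for the two.

The output then has the same distribution under $f_+$ and $f_-$, while

$$f_+(\hat x)+f_-(\hat x)\ge\tfrac12N(2\theta z)=b.$$

So one of the two expected errors is at least $b/2$.

*Conclusion.* Let $\mathcal E$ be the larger of the bounds in Steps 1 and 2. By (9), $R\rho\le(2\sqrt3+20\sqrt2)\,\mathcal E\le32\,\mathcal E$. ∎

### C.2 The two examples

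If $d\ge KT$, two vectors are feasible in the definition of $\rho$: a single entry equal to $T^{-1/2}$, and $KT$ entries equal to $(KT)^{-1/2}$.

For $N=\|\cdot\|_p$, they give $\rho\ge\max\{T^{-1/2},(KT)^{1/p-1/2}\}$. Conversely, for feasible $v$, the remainder $y=v-\mathrm{Top}_K(v)$ satisfies $\|y\|_\infty\le(KT)^{-1/2}$ and $\|y\|\le1$. Hence

$$\|v\|_p\le T^{-1/2}+\|y\|_\infty^{1-2/p}\|y\|^{2/p}\le T^{-1/2}+(KT)^{1/p-1/2}.$$

This proves (2).

For the class in Corollary 1, take $N(v)=\max\{\langle g,v\rangle:\|g\|\le L_2,\ \|g\|_1\le L_1\}$. The same two vectors give $\rho\ge L_2/\sqrt T$ and $\rho\ge\min\{L_2,L_1/\sqrt{KT}\}$. So, in high dimension, accuracy $\varepsilon<L_2R/32$ requires $T=\Omega\big(R^2(L_2^2+L_1^2/K)/\varepsilon^2\big)$ rounds.

### C.3 Proof of Theorem 3

**Upper bound.** Summing (6) with $u^t=-\gamma g^t$ gives

$$2\gamma\,\mathrm{Reg}_T\le R^2+\sum_{t<T}\big(\|v^t\|^2-\|e^t\|^2\big).\tag{11}$$

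Let $c=\gamma L/\sqrt K$, so that $\|u^t\|_\infty\le c$ and $\|u^t\|_1\le Kc$. By (4) and (5), $\langle u^t,v^t\rangle\le cF_K(v^t)$.

Fix $t$, and put $m=T-t$ and $a=F_{Km}(u^t)\le Kc$. The vector $e^{t+1}$ is $v^t$ with its $K$ largest entries removed, so

$$F_K(v^t)=F_{Km}(v^t)-F_{K(m-1)}(e^{t+1})\le a+F_{Km}(e^t)-F_{K(m-1)}(e^{t+1}).$$

Since $\|u^t\|^2\ge a^2/(Km)$,

$$\begin{aligned}\|v^t\|^2-\|e^t\|^2&=2\langle u^t,v^t\rangle-\|u^t\|^2\\&\le2c\big[F_{Km}(e^t)-F_{K(m-1)}(e^{t+1})\big]+2ca-\frac{a^2}{Km}.\end{aligned}$$

The function $a\mapsto2ca-a^2/(Km)$ increases on $[0,Kc]$. It is therefore at most $Kc^2(2-1/m)=\gamma^2L^2(2-1/m)$.

Summed over $t$, the brackets telescope to $F_{KT}(e^0)-F_0(e^T)=0$. Thus (11) becomes

$$2\gamma\,\mathrm{Reg}_T\le R^2+\gamma^2L^2(2T-H_T),$$

and the stated $\gamma$ gives the claim.

**Lower bound.** The adversary maintains nested sets $S_0\supset S_1\supset\cdots$ such that $|S_t|=K(T-t)$ and $w^t$ vanishes on $S_t$. This is possible because $w^0=0$ and each round changes at most $K$ coordinates. It plays

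$$g^t=\frac{L}{\sqrt K\,(T-t)}\,\mathbf 1_{S_t}\in\mathcal G.$$

Then $\langle g^t,w^t\rangle=0$, and $\langle g^s,g^t\rangle=L^2/(T-s)$ for $s\le t$. Therefore

$$\mathrm{Reg}_T=R\,\Big\|\sum_{t<T}g^t\Big\|=LR\Big(\sum_{s<T}\frac{2(T-s)-1}{T-s}\Big)^{1/2}=LR\sqrt{2T-H_T}.\qquad∎$$

## D Missing Proofs for Section 5

**Lemma 4 (Conservation of mass).** For arbitrary inputs $u^t$, let $e^0=0$, $\Delta^t=\mathrm{Top}_K(e^t+u^t)$ and $e^{t+1}=e^t+u^t-\Delta^t$. Then

$$K\sum_{t\le T}\|e^t\|_\infty\le\sum_{t<T}\|\Delta^t\|_1\le\sum_{t<T}\|u^t\|_1.$$

*Proof.* Each of the $K$ selected entries has magnitude at least $\|e^{t+1}\|_\infty$, which gives the first inequality. The vectors $\Delta^t$ and $e^{t+1}$ have disjoint supports, so $\|\Delta^t\|_1+\|e^{t+1}\|_1\le\|e^t\|_1+\|u^t\|_1$. Summing gives the second. ∎

### D.1 Proof of Theorem 4

We use a virtual iterate, as in Karimireddy et al. (2019). Let $z^t=x^t+\frac1n\sum_ie_i^t$. By (3), $z^{t+1}=z^t-\gamma g^t$. Expanding $\|z^{t+1}-x^*\|^2$ and summing gives

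$$\sum_{t<T}\langle g^t,z^t-x^*\rangle\le\frac{R^2}{2\gamma}+\frac{\gamma TL_2^2}2.\tag{12}$$

Apply Lemma 4 to each worker and average:

$$K'\sum_{t<T}\frac1n\sum_i\|e_i^t\|_\infty\le\sum_{t<T}\frac1n\sum_i\|\Delta_i^t\|_1\le\gamma T\bar L_1.$$

The server's buffer $x^t-w^t$ has inputs $\frac1n\sum_i\Delta_i^t$. A second application of Lemma 4 therefore gives $K\sum_{t<T}\|x^t-w^t\|_\infty\le\gamma T\bar L_1$. Hence

$$\sum_{t<T}\|z^t-w^t\|_\infty\le\gamma T\bar L_1\Big(\frac1K+\frac1{K'}\Big).\tag{13}$$

By convexity and Hölder's inequality,

$$\delta_t\le\langle g^t,z^t-x^*\rangle+L_1\|z^t-w^t\|_\infty.$$

Combining this with (12) and (13) proves the bound. For the last claim, use $L_2\le G$ and $L_1\le\bar L_1\le\sqrt d\,G$, and optimize $\gamma$. ∎

### D.2 Proof of Proposition 1

Let $r=\sqrt{1-\alpha}$ and $r'=\sqrt{1-\alpha'}$. Use the compressors $v\mapsto(1+r)v$ on the downlink and $v\mapsto(1+r')v$ on the uplink. They are contractive with parameters $\alpha$ and $\alpha'$. Define $a_0=b_0=0$ and

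$$a_{t+1}=r'(a_t+\gamma),\qquad b_{t+1}=r\big(b_t+(1+r')(a_t+\gamma)\big).$$

We show by induction that $g^t=(-1)^t$. This holds at $t=0$. If it holds before round $t\ge1$, substitution in (3) and step 3 gives

$$e_1^t=-(-1)^ta_t,\qquad x^t-w^t=-(-1)^tb_t.$$

The virtual iterate $z^t$ equals $0$ for even $t$ and $-\gamma$ for odd $t$. So $w^t=z^t+(-1)^t(a_t+b_t)$ has sign $(-1)^t$, which completes the induction.

Consequently $\delta_t=|w^t|\ge b_t$. Since $1-r\le\alpha$ and $1-r'\le\alpha'$,

$$\lim_{t\to\infty}b_t=\frac{r(1+r')\gamma}{(1-r)(1-r')}\ge\frac{r\gamma}{\alpha\alpha'}.\qquad∎$$
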